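\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\renewcommand{\labelenumi}{(\roman{enumi})}

\def\U{\mathrm{U}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\cF{\mathcal{F}}
\def\cX{\mathcal{X}}
\def\one{\mathbf{1}}

\title{\bf A sharp threshold for ergodicity in a system of electrically coupled neurons without leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Duarte--Ost system of $N$ neurons with excitatory chemical synapses, all-to-all electrical synapses, no external stimuli and no leak currents. The spiking rate $\varphi$ is continuous and non-decreasing, vanishes only at $0$ and is differentiable there. The system is known to be ergodic if each neuron has an incoming and an outgoing chemical synapse. We determine how far this hypothesis can be relaxed.

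Incoming synapses are not needed. Suppose that $k$ neurons, $1\le k<N$, have no outgoing synapse, and let $\theta=\log(k/N)/\log(1-1/N)$. If the synaptic graph has a directed cycle, put $\gamma=\theta$. Otherwise put $\gamma=\min\{\theta,N-1\}$ and assume that $\varphi$ grows at most exponentially. Then a non-trivial invariant probability exists if and only if $\int_0^1x^{\gamma-1}\varphi(x)^{-1}dx<\infty$. When the integral diverges, the potentials tend to zero in probability, although there is no leakage. When it converges and the initial potentials are all positive, the approach to equilibrium is at best polynomial, of exact order $t^{1-\gamma/p}$ if $\varphi(x)\asymp x^p$ near $0$. An example shows that the growth condition cannot be dropped.
\end{abstract}

{\it Key words}: piecewise deterministic Markov process, neuronal systems, electrical synapses, null recurrence, polynomial ergodicity\\

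{\it AMS Classification}: 60K35, 60J25, 60K05

\section{Introduction}

We consider the finite system of interacting neurons of Duarte and Ost \cite{DO} when there are neither external stimuli nor leak currents. Our aim is to find the networks and the spiking rates for which it has an active stationary regime. The state at time $t$ is the vector $\U(t)\in\R_+^N$ of membrane potentials.

A neuron with potential $x$ spikes at rate $\varphi(x)$, where $\varphi(0)=0$. A spike of neuron $i$ resets it to $0$ and adds $W_{i\to j}\ge0$ to each other neuron $j$. These are the {\it chemical synapses}. Between spikes, the {\it electrical synapses} pull every potential towards the mean and leave the total unchanged.

The model belongs to the family introduced by Galves and L\"ocherbach \cite{GL13}. Its mean-field limit was studied by De Masi et al.\ \cite{DGLP} and by Fournier and L\"ocherbach \cite{FL}. For fixed $N$, Duarte and Ost proved that with leak currents there is a last spike, whatever the weights. They also proved that without leak currents the process is Harris-ergodic, provided each neuron has an incoming and an outgoing chemical synapse. This suggests that leakage is the only cause of extinction; see also \cite[Section 7]{GL16}.

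We show that it is not. Call a neuron with no outgoing chemical synapse a {\it sink}, and suppose that there are $k$ sinks. At low potential spikes are rare, so the electrical synapses have time to equalize the neurons. A spike then comes from a sink with probability about $k/N$, and in that case it removes a fraction $1/N$ of the total potential. This slow drain reaches a small level $x$ with probability of order $x^\theta$, where $(1-1/N)^\theta=k/N$. If the synaptic graph has no directed cycle, there is a second route. All the neurons may spike in one burst, from upstream to downstream, within a time of order $x$. This has probability of order $x^{N-1}$. At level $x$ the system stays silent for a time of about $1/\varphi(x)$, and the long-run behavior depends on whether these silences have finite mean.

We work under the hypotheses of \cite{DO} on $\varphi$, adding a growth condition when the graph is acyclic. Theorem \ref{T1} gives a necessary and sufficient condition for ergodicity. When it fails, the potentials tend to zero in probability, though spiking never stops. Theorem \ref{T2} gives the order of the number of spikes and shows that a single sink rules out exponential ergodicity. For power-like rates it gives the exact speed of convergence from positive initial potentials. Theorem \ref{T3} shows that some growth condition is needed.

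Section \ref{S2} defines the process and states the three theorems. They are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}. Section \ref{S6} compares the results and the methods with earlier work.

\section{Model definition and main results}\label{S2}

Fix $N\ge2$, $\lambda>0$ and weights $W_{i\to j}\ge0$, $1\le i,j\le N$, not all zero, with $W_{i\to i}=0$. For $u\in\R_+^N$ write $V(u)=\sum_iu_i$ and $\bar u=V(u)/N$. The Markov process $(\U(t))_{t\ge0}$ has generator
\begin{equation}\label{gen}
\mathcal Lf(u)=\sum_{i=1}^N\varphi(u_i)\big[f(\Delta_i(u))-f(u)\big]-\lambda\sum_{i=1}^N(u_i-\bar u)\frac{\partial f}{\partial u_i}(u),
\end{equation}
where $(\Delta_i(u))_i=0$ and $(\Delta_i(u))_j=u_j+W_{i\to j}$ for $j\ne i$. This is the model of \cite{DO} with leakage rate zero.

\begin{ass}\label{A1}
The function $\varphi:\R_+\to\R_+$ is continuous and non-decreasing, it vanishes exactly at $0$, and it is differentiable at $0$.
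\end{ass}

By \cite[Theorem 2.1]{DO}, the process exists and is strong Markov, and the number $J(t)$ of spikes in $[0,t]$ is finite. We write $\P_u$ and $\E_u$ when $\U(0)=u$. The null configuration is absorbing, and we put $\cX=\R_+^N\setminus\{0\}$.

Let $G$ be the directed graph with an arrow from $i$ to $j$ whenever $W_{i\to j}>0$. A {\it sink} is a vertex with no outgoing arrow. The number of sinks is denoted by $k$, so that $0\le k\le N-1$.

\begin{ass}\label{A2}
Either $G$ contains a directed cycle, or there is a constant $C$ such that $\varphi(x)\le Ce^{Cx}$ for all $x\ge0$.
\end{ass}

For $k\ge1$ define
\begin{equation}\label{gamma}
\theta=\frac{\log(k/N)}{\log(1-1/N)},\qquad
\gamma=\begin{cases}\theta,&\text{if $G$ has a directed cycle},\\ \min\{\theta,N-1\},&\text{if $G$ is acyclic},\end{cases}
\end{equation}
and
$$
I(t)=\int_0^1x^{\gamma-1}\min\Big\{t,\frac1{\varphi(x)}\Big\}\,dx,\qquad 1\le t\le\infty .
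$$
Our main result is the following.

\begin{thm}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item If $k=0$, or if $k\ge1$ and $I(\infty)<\infty$, there is exactly one invariant probability $\pi$ on $\cX$. For every $u\in\cX$,
$$
d_u(t):=\sup_A\big|\P_u(\U(t)\in A)-\pi(A)\big|\longrightarrow0\quad\text{as }t\to\infty.
$$
For $k=0$ the convergence is exponentially fast.
\item If $k\ge1$ and $I(\infty)=\infty$, then $\U(t)\to0$ in probability from every initial configuration, and $\delta_0$ is the only invariant probability. Nevertheless, for $u\in\cX$, $\P_u$-almost surely there are infinitely many spikes and $\limsup_{t\to\infty}V(\U(t))>0$.
\end{enumerate}
\end{thm}

The criterion depends neither on $\lambda$ nor on the sizes of the positive weights. The next theorem quantifies both regimes. We write $f\asymp g$ when $f/g$ stays between two positive constants.

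\begin{thm}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that $N\ge3$ and $k\ge1$, and that $u\in(0,\infty)^N$. Then, for large $t$:
\begin{enumerate}
\item $\E_u[J(t)]\asymp t/I(t)$;
\item if $I(\infty)<\infty$, then $d_u(t)\ge c\,t^{1-\gamma}$ for some $c>0$;
\item if $\varphi(x)\asymp x^p$ near $0$, with $1\le p<\gamma$, then $d_u(t)\asymp t^{1-\gamma/p}$.
\end{enumerate}
\end{thm}

For $\varphi(x)\asymp x^p$ near $0$, the mean number of spikes is thus of order $t$, $t/\log t$ or $t^{\gamma/p}$, according as $p<\gamma$, $p=\gamma$ or $p>\gamma$.

Here are some examples. If $\varphi(x)=x$, the potentials vanish in probability exactly when $k=N-1$. If $\varphi(x)=e^{-1/x}$, one sink is enough, however large the network. Now take $\varphi(x)=x^2$ and $N=3$. For the chain $1\to2\to3$ we have $\gamma=2$, so the potentials vanish in probability. Adding the synapse $2\to1$ makes the system ergodic, with $d_u(t)\asymp t^{1-\theta/2}=t^{-0.354\ldots}$. Adding $3\to1$ instead makes it exponentially ergodic.

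Our last theorem shows that the values of $\varphi$ at large potentials can by themselves destroy the active regime.

\begin{thm}\label{T3}
Let $N=3$ and $W_{1\to2}=W_{2\to3}=1$, the other weights being zero. For every $\lambda>0$ there is a rate $\varphi$ satisfying Assumption \ref{A1}, with $\varphi(x)=x$ on $[0,1]$, such that $\U(t)\to0$ in probability from every initial configuration.
\end{thm}

Here $\gamma=2$ and $I(\infty)=1$. Hence Assumption \ref{A2} cannot be removed from Theorem \ref{T1}.

\section{Proof of Theorem \ref{T1}}\label{S3}

We first construct a regeneration time $R$ and reduce the theorem to deciding whether $R$ has finite mean. We then show that the total potential falls below $x$ before time $R$ with probability of order $x^\gamma$. Assumption \ref{A1} is in force throughout, while Assumption \ref{A2} enters only through Proposition \ref{upper}. The positive constants $c,C$ may change from line to line. They may depend on the model, the initial law and any fixed exponents.

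Let $T_0=0<T_1<T_2<\cdots$ be the spiking times, and set
$$
\tau_j=T_j-T_{j-1},\qquad V_j=V(\U(T_j)),\qquad \rho=1-1/N .
$$
Thus $\rho^\theta=k/N$. Let $w$ be the smallest positive weight and $m=\max_i\sum_jW_{i\to j}$. Between spikes the process follows the linear flow
\begin{equation}\label{flow}
\Phi_t(u)_i=e^{-\lambda t}u_i+(1-e^{-\lambda t})\bar u ,
\end{equation}
which preserves $V$ and the order of the coordinates. Starting from $\cX$, all coordinates are positive just before each spike, so the process stays in $\cX$.

The function $\psi(v)=\sup_{0<y\le v}\varphi(y)/y$ is finite by Assumption \ref{A1}. The total spiking rate satisfies
\begin{equation}\label{rate}
\varphi(V(u)/N)\le\sum_i\varphi(u_i)\le\min\big\{N\varphi(V(u)),\ \psi(V(u))V(u)\big\}.
\end{equation}
In particular, all the $T_j$ are finite. We always have $V_j\le V_{j-1}+m$. If the $j$-th spike comes from a non-sink, then $V_j\ge w$. If it comes from a sink $i$, then $V_j\le V_{j-1}$ and
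\begin{equation}\label{drain}
V_j=\rho V_{j-1}-e^{-\lambda\tau_j}\Big(\U_i(T_{j-1})-\frac{V_{j-1}}N\Big)=\rho V_{j-1}(1+\xi_j),\qquad|\xi_j|\le e^{-\lambda\tau_j}.
\end{equation}

\begin{lema}\label{sinks}
Let $k\ge1$, and let $S_n$ be the event that the first $n$ spikes all come from sinks. Then $\P_u(S_n)\le(k/N)^{n-k}$ for every $u\in\cX$.
\end{lema}

\begin{proof}
Call a sink {\it high} if its potential is strictly larger than that of some non-sink. Let $h(u)\le k$ be the number of high sinks. The flow does not change $h$. A spike of a high sink lowers $h$ by one, and a spike of any other sink leaves it unchanged.

Given the configuration just before a spike, let $p_1,p_2,p_3$ be the probabilities that the spike comes from a high sink, from another sink and from a non-sink. Since $\varphi$ is non-decreasing, $p_2/k\le p_3/(N-k)$. Hence $p_1+(N/k)p_2\le1$. It follows that $(N/k)^{n+h(\U(T_n))}\one_{S_n}$ is a supermartingale, which gives the bound.
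\end{proof}

\begin{lema}\label{drift}
For each $a>0$ there is $b_a<\infty$ such that $\E_u[e^{aV_1}]\le\frac12e^{aV(u)}+b_a$ for all $u\in\cX$.
\end{lema}

\begin{proof}
Choose $L$ with $e^{a(m-L)}\le1/4$, and let $\bar u\ge2L$. By \eqref{flow}, a coordinate of $\Phi_t(u)$ can be at most $L$ only for $t\le2L/(\lambda\bar u)$. So the first spike is emitted from a potential at most $L$ with probability at most $2LN\varphi(L)/(\lambda\bar u)$. Outside this event, $V_1\le V(u)+m-L$. Hence $\E_u[e^{aV_1}]\le\frac12e^{aV(u)}$ when $V(u)$ is large. For the remaining $u$, use $V_1\le V(u)+m$.
\end{proof}

The next result extends the localized Doeblin condition of \cite[Section 4]{DO} to arbitrary non-zero weights.

\begin{prop}\label{doeblin}
There is a closed ball $B\subset(0,\infty)^N$, not depending on $\varphi$, whose uniform distribution $\nu$ has the following property. For each compact $K\subset\cX$ there is $\varepsilon>0$ such that
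$$
\P_u\big(\U(1)\in\cdot\,,\ J(1)=2N+1\big)\ge\varepsilon\nu(\cdot)\qquad\text{for all }u\in K.
$$
\end{prop}

\begin{proof}
Fix a non-sink $i_0$. The configuration $v=\Delta_{i_0}\circ\Delta_N\circ\dots\circ\Delta_1(u)$ does not depend on $u$ and belongs to $\cX$. Start from $v$ and fix times $0<s^0_1<\dots<s^0_N<1$. We choose neurons $i_1,\dots,i_N$ to spike at these times. We require that, after the $j$-th spike, the derivatives of the configuration with respect to the first $j$ times be linearly independent.

Suppose that this has been done for some $j<N$. Let $y$ be the configuration just before $s^0_{j+1}$, and let $D$ be the span of the $j$ derivatives at that moment. Since the flow is linear and invertible, $\dim D=j$. Choose $i=i_{j+1}$ such that the $i$-th basis vector is not in $D$. The linear part $\Pi_i$ of $\Delta_i$ sets coordinate $i$ to zero, so it is injective on $D$. Let $X$ be the vector field of the flow. The derivative with respect to the new time is the image under the flow of
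$$
\Pi_iX(y)-X(\Delta_i(y)).
$$
The $i$-th coordinate of this vector is $-\lambda V(\Delta_i(y))/N\ne0$. So the vector is not in $\Pi_iD$, and the induction continues.

Let $H(y,\delta;s)$ be the configuration at time $1$ when the system is at $y$ at time $\delta$ and $i_1,\dots,i_N$ spike at times $s=(s_1,\dots,s_N)$. This map is smooth, its derivative in $s$ is invertible at $(v,0;s^0)$, and $H(v,0;s^0)\in(0,\infty)^N$. Apply the inverse function theorem with parameters. It gives a small neighborhood $O$ of $s^0$ and a closed ball $B\subset(0,\infty)^N$ such that, for $(y,\delta)$ near $(v,0)$, the map $H(y,\delta;\cdot)$ is a diffeomorphism from $O$ onto a set containing $B$. Its Jacobian is uniformly bounded.

Now start from $u\in K$. Let the neurons $1,\dots,N,i_0$ spike in this order, in $N+1$ fixed disjoint closed subintervals of $(0,\delta)$. For small $\delta$, the configuration at time $\delta$ is as close to $v$ as we wish, uniformly in $u$ and in these times. Then let $i_1,\dots,i_N$ spike at times $s\in\overline O$, with no other spike in $[0,1]$. On this event, the joint density of the $2N+1$ times is a positive continuous function of $u$ and the times. By compactness it is bounded below. The change of variables $s\mapsto H(y,\delta;s)$ finishes the proof.
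\end{proof}

We now define the regenerations by Nummelin's splitting \cite{Nu}. Fix $L_0>0$ with $e^{L_0}>4b_1$, and apply Proposition \ref{doeblin} to
$$
K=B\cup\{u:w\le V(u)\le L_0+m\}.
$$
For $u\in K$, let $\kappa(u,\cdot)\le1$ be a jointly measurable density of $\varepsilon\nu$ with respect to $\P_u(\U(1)\in\cdot\,,J(1)=2N+1)$. Consider an integer $n\ge1$ such that $\U(n-1)\in K$ and $J(n)-J(n-1)=2N+1$. Using independent randomness, we declare $n$ a {\it regeneration time} with probability $\kappa(\U(n-1),\U(n))$.

Let $\cF_t$ record the process and these decisions up to time $t$. The process is still strong Markov for this filtration, and
$$
\P\big(n\text{ is a regeneration time},\ \U(n)\in\cdot\mid\cF_{n-1}\big)=\varepsilon\one_K(\U(n-1))\,\nu(\cdot).
$$
So the process restarts with law $\P_\nu$ at each regeneration, and the regeneration times form a delayed renewal process. Let $R$ be the first of them, and put
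$$
\eta=J(R),\qquad M=\E_\nu[R].
$$
The renewal process is aperiodic, since $\P_\nu(R=1)=\varepsilon$. The event $\{j\le\eta\}=\{T_j<R\}$ belongs to $\cF_{T_j}$, up to a null set. Since $\U(R)\in B$,
\begin{equation}\label{wait}
j\le\eta\ \text{ and }\ V_j<\min_BV\quad\Longrightarrow\quad R\ge T_{j+1}.
\end{equation}

\begin{lema}\label{eta}
There are $c,C$ such that, for every initial law on $\cX$ and all $i,j\ge0$,
$$
\P(\eta\ge i+j\mid\cF_{T_i})\le Ce^{V_i-cj}.
$$
In particular $R<\infty$ almost surely. If the initial law has bounded support, then $\E[e^{aV_j};j\le\eta]$ decays exponentially in $j$ for each $a\ge0$.
\end{lema}

\begin{proof}
By Lemma \ref{sinks}, there is $\ell_0$ such that, from any configuration in $\cX$, one of the next $\ell_0$ spikes comes from a non-sink with probability at least $1/2$. Suppose that $V_j\le L_0$. After the first such spike, $w\le V\le L_0+m$. With probability at least $\varepsilon e^{-N\varphi(L_0+m)}$ there is then no spike until the next integer, and a regeneration occurs one unit of time later. So, with $n_1=\ell_0+2N+2$, there is $c_0\in(0,1)$ such that
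$$
\P(\eta<j+n_1\mid\cF_{T_j})\ge c_0\quad\text{on }\{V_j\le L_0\}.
$$
Put $x_l=\E[e^{V_{i+ln_1}};\,i+ln_1\le\eta\mid\cF_{T_i}]$ and $y_l=\P(i+ln_1\le\eta\mid\cF_{T_i})$. Lemma \ref{drift} and Markov's inequality give
$$
x_{l+1}\le\tfrac12x_l+2b_1y_l,\qquad y_{l+1}\le c_0e^{-L_0}x_l+(1-c_0)y_l .
$$
The matrix of this system has spectral radius less than $1$, because $2b_1c_0e^{-L_0}<c_0/2$. Since $x_0,y_0\le e^{V_i}$, the first claim follows. The last claim follows from the Cauchy--Schwarz inequality, since $\sup_j\E[e^{2aV_j}]<\infty$ by Lemma \ref{drift}.
\end{proof}

\begin{prop}\label{dich}
If $M<\infty$, there is a unique invariant probability $\pi$ on $\cX$, and $d_u(t)\to0$ for all $u\in\cX$. If $M=\infty$, then $\U(t)\to0$ in probability from every initial configuration.
\end{prop}

\begin{proof}
Let $u\in\cX$, and let $a_n$ be the $\P_u$-probability that $n$ is a regeneration time. By the renewal theorem, $a_n\to1/M$. Decomposing at the last regeneration up to time $t$,
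\begin{multline}\label{last}
\P_u(\U(t)\in A)=\P_u(\U(t)\in A,R>t)\\
+\sum_{1\le n\le t}a_n\,\P_\nu(\U(t-n)\in A,R>t-n).
\end{multline}

Suppose that $M<\infty$, and define
\begin{equation}\label{pi}
\pi(A)=\frac1M\sum_{l\ge0}\P_\nu(\U(l)\in A,R>l).
\end{equation}
For integer $n$, \eqref{last} gives
\begin{equation}\label{tv}
d_u(n)\le\P_u(R>n)+\sum_{l=0}^{n-1}\Big|a_{n-l}-\frac1M\Big|\P_\nu(R>l)+\frac1M\sum_{l\ge n}\P_\nu(R>l),
\end{equation}
which tends to $0$. Hence $\pi$ is the unique probability on $\cX$ that is invariant for the time-one kernel. The transition kernels commute, so $\pi$ is invariant for all of them. Therefore $d_u$ is non-increasing, and $d_u(t)\to0$.

Suppose that $M=\infty$, and fix $x>0$. Let $g_l$ be the $\P_\nu$-probability that $V(\U(s))>x$ for some $s\in[l,l+1)$ with $s<R$. By \eqref{rate} and Lemma \ref{eta},
$$
\sum_{l\ge0}g_l\le\E_\nu\sum_{j=0}^\eta(\tau_{j+1}+2)\one\{V_j>x\}\le\Big(\frac1{\varphi(x/N)}+2\Big)\E_\nu[\eta+1]<\infty.
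$$
By \eqref{last}, $\P_u(V(\U(t))>x)\le\P_u(R>t)+\sum_{1\le n\le t}a_ng_{\lfloor t\rfloor-n}$. This tends to $0$, because $a_n\to0$.
\end{proof}

We turn to the probability of reaching low potentials, starting with the lower bound. No modulus of continuity is assumed for $\varphi$, so neurons with almost equal potentials may have very different rates. The proof shows that this happens too rarely to matter.

\begin{prop}\label{lower}
If $k\ge1$, then $\P_\nu(V_j\le x\text{ for some }j\le\eta)\ge cx^\gamma$ for $0<x\le1$.
\end{prop}

\begin{proof}
We first prove the bound $cx^\theta$. Let $\Q$ be the law of the process started from $\nu$ in which each sink $i$ spikes at rate $(N/k)\varphi(u_i)$ and the non-sinks never spike. All the $T_j$ are finite under $\Q$, by \eqref{flow}. Put
$$
g(u)=\frac Nk\sum_{i\text{ sink}}\varphi(u_i)-\sum_{i=1}^N\varphi(u_i),\qquad F_n=\{\tau_j\ge j\text{ for }1\le j\le n\},
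$$
and $F=\bigcap_nF_n$. Comparing the densities of the first $n$ spikes,
\begin{equation}\label{tilt}
\P_\nu(S_n\cap F_n)=\rho^{\theta n}\,\E^\Q\Big[e^{\int_0^{T_n}g(\U(s))ds};F_n\Big]\ge\rho^{\theta n}\,\E^\Q\Big[e^{-\int_0^\infty|g(\U(s))|ds};F\Big].
\end{equation}
We show that the last expectation is positive. By \eqref{drain}, $V_n\le C\rho^n$ on $S_n\cap F_n$. Under $\Q$, on $F_{j-1}$, the total rate during $[T_{j-1},T_j)$ is therefore at most $C\rho^j$. Hence $\Q(F)\ge\prod_je^{-Cj\rho^j}>0$.

Let $Y_j=\rho^{-j}V_j$. We claim that
\begin{equation}\label{log}
\sup_{j\ge0}\ \sup_{z\in\R}\ \E^\Q\Big[\log^+\frac1{|Y_j-z|};F_j\Big]<\infty .
\end{equation}
For $j=0$ the expectation is bounded in $z$, because $V$ has a bounded density under $\nu$. Suppose that $Y_{j-1}\ne z$ and that sink $i$ emits the $j$-th spike. By \eqref{drain},
$$
Y_j-z=(Y_{j-1}-z)(1-\beta_ie^{-\lambda\tau_j}),
$$
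where the real number $\beta_i$ is known at time $T_{j-1}$. On $F_{j-1}$, the conditional density of the pair $(i,\tau_j)$ is at most $C\rho^j$. For every real $\beta$,
$$
\int_0^\infty\log^+\frac1{|1-\beta e^{-\lambda t}|}\,dt\le\frac1\lambda\int_0^2\log\frac1{|1-s|}\,\frac{ds}s<\infty .
$$
So the expectation in \eqref{log} increases by at most $C\rho^j$ from $j-1$ to $j$. This proves the claim.

Next, $g(u)/N$ is a difference of two averages of the numbers $\varphi(u_i)$. Hence $|g(u)|\le N[\varphi(\max_iu_i)-\varphi(\min_iu_i)]$. At time $T_j+s<T_{j+1}$, every coordinate lies in $[0,V_j]$ and within $V_je^{-\lambda s}$ of $V_j/N$. Fubini's theorem for the Stieltjes measure $d\varphi$ gives
$$
\int_{T_j}^{T_{j+1}}|g(\U(s))|\,ds\le\frac N\lambda\int_0^{V_j}\log^+\frac{NY_j}{|Y_j-N\rho^{-j}y|}\,d\varphi(y).
$$
On $F_j$ we have $Y_j\le C$. By \eqref{log}, the $\Q$-expectation of the right side on $F_j$ is at most $C\varphi(C\rho^j)$, which is summable. So $\int_0^\infty|g(\U(s))|ds$ is $\Q$-almost surely finite on $F$, and \eqref{tilt} gives $\P_\nu(S_n\cap F_n)\ge c\rho^{\theta n}$.

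On $S_n\cap F_n$ we have $V_n\le C\rho^n$. We also have $n\le\eta$, since a regeneration requires $2N+1$ spikes in one unit of time. The bound $cx^\theta$ follows.

It remains to prove the bound $cx^{N-1}$ when $G$ is acyclic. Number the neurons so that all arrows go from smaller to larger indices. For $s\le1/(2N)$, consider the event that the first $N$ spikes come from $1,\dots,N$ in this order, with $T_1\le1/2$ and $\tau_2,\dots,\tau_N\le s$. Along such a path the potentials are bounded, and before its spike neuron $i$ has potential at least $e^{-\lambda}\U_i(0)\ge c$. So the event has probability at least $cs^{N-1}$. No neuron receives chemical input after its own spike, so $V_N\le Cs$. Finally $T_N<1\le R$. Taking $s$ proportional to $x$ concludes the proof.
\end{proof}

For the matching upper bound we must show that there is no cheaper route to low potentials. Call an index $j\ge1$ {\it regular} if the $j$-th spike comes from a sink and
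$$
e^{-\lambda\tau_j}\le V_{j-1}\le1/N .
$$
All other indices, including $0$, are {\it irregular}. Suppose that $j+1,\dots,j+\ell$ are regular. By \eqref{drain}, each of these spikes multiplies $V$ by at most $1-N^{-2}$. The corresponding $|\xi_i|$ are at most $1/N$ and have sum at most $N$. Hence
\begin{equation}\label{run}
V_{j+\ell}\ge c\rho^\ell V_j .
\end{equation}
For $q\ge0$ define
$$
\Lambda_q(x)=\sum_{j\ge0}(1+j)^q\,\P(j\le\eta,\ V_j\le x).
$$
Define $\Lambda^*_q(x)$ in the same way, with the additional requirement that $j$ be irregular. The weights $(1+j)^q$ will be needed in Section \ref{S4}.

\begin{prop}\label{upper}
Let $N\ge3$ and $k\ge1$, and let Assumption \ref{A2} hold. Suppose that the initial law is supported by a compact subset of $(0,\infty)^N$. For each $q\ge0$ and all $x>0$,
$$
\sum_{\ell\ge0}\rho^{\theta\ell}\Lambda_q^*(x\rho^{-\ell})\le Cx^\gamma\qquad\text{and}\qquad\Lambda_0(x)\le C\min\{1,x^\gamma\}.
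$$
\end{prop}

\begin{proof}
Both $\Lambda_q$ and $\Lambda_q^*$ are bounded, by Lemma \ref{eta}. Write any index as $j+\ell$, where $j$ is irregular and $j+1,\dots,j+\ell$ are regular. By \eqref{run} and Lemma \ref{sinks} applied at time $T_j$,
\begin{equation}\label{rec1}
\Lambda_q(x)\le C\sum_{\ell\ge0}(1+\ell)^q\rho^{\theta\ell}\Lambda_q^*(Cx\rho^{-\ell}).
\end{equation}
Let $\chi=1$ if $G$ is acyclic and $\chi=0$ otherwise. The main step is to prove that, for small $x$,
\begin{equation}\label{rec2}
\Lambda_q^*(x)\le Cx^{1/2}\Lambda_q(2Nx)+C\chi x^{N-1}.
\end{equation}

Take $x$ smaller than $w$, than $1/(2N^2)$ and than all initial coordinates. Call an index $l\ge1$ {\it short} if $V_{l-1}>2Nx$ and $\lambda\tau_l\le2Nx/V_{l-1}$. By \eqref{rate},
\begin{equation}\label{short}
\P(l\text{ is short}\mid\cF_{T_{l-1}})\le Cx\,\psi(V_{l-1}).
\end{equation}
If $V_{l-1}>2Nx$ and $l$ is not short, then all coordinates exceed $x$ just before $T_l$. This follows from \eqref{flow} and the inequality $1-e^{-y}\ge y/2$ on $[0,1]$.

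Let $j\le\eta$ be irregular with $V_j\le x$. Then $j\ge1$, and the $j$-th spike comes from a sink. If $V_{j-1}>2Nx$, let $i\ge0$ be the smallest index such that $V_i,\dots,V_{j-1}$ all exceed $2Nx$. There are three cases.

\smallskip
{\it Case 1: $V_{j-1}\le2Nx$.} Since $j$ is irregular, $\lambda\tau_j<\log(1/V_{j-1})$. Given $\cF_{T_{j-1}}$, this has probability at most $CV_{j-1}\log(1/V_{j-1})\le Cx^{1/2}$. This case contributes at most $Cx^{1/2}\Lambda_q(2Nx)$ to $\Lambda^*_q(x)$.

\smallskip
{\it Case 2: $V_{j-1}>2Nx$, $i\ge1$ and $i+1$ is short.} Here $V_{i-1}\le2Nx$, so $V_i$ and $V_{i+1}$ are at most $1+2m$. Each $i$ corresponds to at most one $j$. We bound the weight $(1+j)^q$ by $(1+\eta)^q$. By Lemma \ref{eta}, its conditional mean given $\cF_{T_{i+1}}$ is at most $Ci^q$. By \eqref{short}, this case contributes at most
$$
Cx\sum_{i\ge1}i^q\,\P(i-1\le\eta,\ V_{i-1}\le2Nx)=Cx\Lambda_q(2Nx).
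$$

{\it Case 3: $V_{j-1}>2Nx$, and either $i=0$ or $i+1$ is not short.} At some moment of $[T_i,T_{i+1})$ all coordinates exceed $x$. Throughout $[T_i,T_j)$ the mean potential exceeds $2x$, so a neuron that is above $x$ stays above $x$ until it spikes. Since $V_j\le x$, every neuron emits at least one of the spikes $i+1,\dots,j$. In particular $j-i\ge N$.

If $G$ had a directed cycle, consider the last of these spikes emitted by a neuron of that cycle. It would raise the next neuron of the cycle to at least $w>x$. That neuron would still be above $x$ at time $T_j$, which is impossible. So $G$ is acyclic.

Moreover, the $N-1$ indices $j-N+2,\dots,j$ are all short. Otherwise all $N$ neurons would be above $x$ with at most $N-1$ spikes left. Put $n=j-N+1$ and apply \eqref{short} successively. This case contributes at most
$$
Cx^{N-1}\sum_{n\ge0}(n+N)^q\,\E\big[\psi(V_n+Nm)^{N-1};\,n\le\eta\big].
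$$
The series converges by Lemma \ref{eta}, since Assumption \ref{A2} gives $\psi(v)\le Ce^{Cv}$. This proves \eqref{rec2}.

\smallskip
We now iterate the two inequalities. Suppose that $\Lambda_q^*(x)\le Cx^\beta$ for all $x>0$, where $0\le\beta<\gamma$. This holds for $\beta=0$. Since $\beta<\theta$, \eqref{rec1} gives $\Lambda_q(x)\le Cx^\beta$. Then \eqref{rec2} and boundedness give
$$
\Lambda_q^*(x)\le C\min\{1,\ x^{\beta+1/2}+\chi x^{N-1}\}.
$$
After finitely many steps we may take $\beta=\gamma-1/4$. Hence $\Lambda_q^*(x)\le C\min\{1,x^\sigma\}$, where $\sigma=\gamma+1/4$ if $\chi=0$, and $\sigma=\min\{\gamma+1/4,N-1\}$ if $\chi=1$.

The equality $\theta=N-1$ would mean that $kN^{N-2}=(N-1)^{N-1}$. This is impossible for $N\ge3$, since $N$ and $N-1$ are coprime. Therefore $\sigma\ne\theta$ and $\min\{\sigma,\theta\}=\gamma$. Summing two geometric series,
$$
\sum_{\ell\ge0}\rho^{\theta\ell}\min\{1,(x\rho^{-\ell})^\sigma\}\le Cx^\gamma .
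$$
This is the first claim. The second follows from it and \eqref{rec1} with $q=0$.
\end{proof}

\begin{prop}\label{mean}
If $k\ge1$, then $\E_\nu[R\wedge t]\ge cI(t)$ for $1\le t\le\infty$. If also $N\ge3$ and Assumption \ref{A2} holds, then $\E_\nu[R\wedge t]\le CI(t)$.
\end{prop}

\begin{proof}
Apply the strong Markov property at the first spike with $V_j\le x$. By Proposition \ref{lower}, \eqref{wait} and \eqref{rate},
$$
\P_\nu(R>s)\ge cx^\gamma e^{-N\varphi(x)s}
$$
for all $s>0$ and all small $x$. Since $\varphi$ is non-decreasing, this extends to all $x\in(0,1]$ with a smaller $c$. Choosing the largest such $x$ with $s\varphi(x)\le1$, we get
$$
\P_\nu(R>s)\ge c\int_0^1y^{\gamma-1}\one\{s\le1/\varphi(y)\}\,dy .
$$
Integration over $s\in(0,t)$ gives the lower bound.

For the upper bound, put $f(x)=\min\{t,1/\varphi(x)\}$. Since $R\le T_{\eta+1}$, \eqref{rate} gives $\E_\nu[R\wedge t]\le\E_\nu\sum_{j\le\eta}f(V_j/N)$. Each set $\{f>s\}$ is an interval with left endpoint $0$. By Proposition \ref{upper},
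$$
\E_\nu\sum_{j\le\eta}\one\{f(V_j/N)>s\}\le C\int_0^1y^{\gamma-1}\one\{f(y)>s\}\,dy .
$$
Integration over $s>0$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $k\ge1$. For $N\ge3$, Proposition \ref{mean} shows that $M<\infty$ if and only if $I(\infty)<\infty$. For $N=2$ we have $\gamma=1$. Then $I(\infty)=\infty$, since $\varphi(x)=O(x)$ at $0$, and the lower bound gives $M=\infty$.

Proposition \ref{dich} now yields both convergence statements. Convergence to $0$ in probability from every configuration forces every invariant probability to be $\delta_0$. The last assertion of (ii) holds because there are infinitely many regenerations, at each of which the process is in $B$.

Let $k=0$. Then $V_j\ge w$ for all $j\ge1$. Under $\P_u$ and under $\P_\nu$, the $\tau_j$ are therefore dominated by independent exponential variables with a fixed rate. We have $\P(R>t)\le\P(\eta\ge n)+\P(T_n>t)$. Taking $n=\lceil ct\rceil$ with $c$ small shows that $R$ has an exponential tail under both laws. Hence $M<\infty$. Kendall's theorem \cite[Theorem 15.1.1]{MT} states that an aperiodic renewal sequence whose increments have an exponential tail converges exponentially fast. So $a_n-1/M$ is exponentially small, and by \eqref{tv} so is $d_u(t)$.
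\end{proof}

\section{Proof of Theorem \ref{T2}}\label{S4}

The only further estimate we need is a sharp bound on the tail of $R$.

\begin{prop}\label{tail}
Under the hypotheses of Proposition \ref{upper}, suppose that $\varphi(x)\ge cx^p$ on $[0,1]$. Then $\P(R>t)\le Ct^{-\gamma/p}$ for $t\ge1$.
\end{prop}

\begin{proof}
Fix an index $j$. Let $L$ be the number of consecutive regular indices that follow it, and put $D_j=T_{j+L+1}-T_j$ and $y=\min\{V_j,1\}$. We claim that
\begin{equation}\label{D}
\P(D_j>s\mid\cF_{T_j})\le C\min\{1,(sy^p)^{-\theta/p}\}.
\end{equation}
We may assume that $sy^p\ge1$. Let $n\ge0$ be the largest integer with $\rho^{-pn}\le sy^p$, and work conditionally on $\cF_{T_j}$. By Lemma \ref{sinks}, $\P(L\ge\ell)\le C\rho^{\theta\ell}$. On $\{L\ge\ell\}$, the total rate during $[T_{j+\ell},T_{j+\ell+1})$ is at least $cy^p\rho^{p\ell}$, by \eqref{run} and \eqref{rate}. Fix $r>\max\{1,\theta/p\}$. By Minkowski's inequality,
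$$
\Big\|\sum_{\ell=0}^n\tau_{j+\ell+1}\one\{L\ge\ell\}\Big\|_{L^r}\le C\sum_{\ell=0}^ny^{-p}\rho^{-p\ell}\rho^{\theta\ell/r}\le Cs\rho^{\theta n/r}.
$$
The sum inside the norm equals $D_j$ unless $L>n$. Markov's inequality therefore gives $\P(D_j>s)\le C\rho^{\theta n}$, which is \eqref{D}.

The time $R$ is at most the sum of the $D_j$ over the irregular $j\le\eta$. So $R>t$ implies that $D_j>t/(2(1+j)^2)$ for one of these indices. Put $x=t^{-1/p}$ and $q=2\theta/p$. We have
$$
\min\{1,(x/y)^\theta\}\le x^\theta+C\sum_{\ell\ge0}\rho^{\theta\ell}\one\{V_j\le x\rho^{-\ell}\}.
$$
By \eqref{D}, Lemma \ref{eta} and Proposition \ref{upper},
$$
\P(R>t)\le Cx^\theta+C\sum_{\ell\ge0}\rho^{\theta\ell}\Lambda_q^*(x\rho^{-\ell})\le Cx^\gamma,
$$
as required.
\end{proof}

We shall use two facts from renewal theory. Let $(r_n)_{n\ge0}$, with $r_0=1$, be the renewal sequence of an aperiodic positive integer-valued variable $Z$. First, by \cite[Lemma 1]{Er},
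\begin{equation}\label{erickson}
\frac t{\E[Z\wedge t]}\le\sum_{0\le n\le t}r_n\le\frac{2t}{\E[Z\wedge t]}.
\end{equation}
Second, if $\P(Z>n)=O(n^{-\beta})$ with $\beta>1$, then
\begin{equation}\label{gouezel}
r_n=1/\E[Z]+O(n^{1-\beta}).
\end{equation}
This is contained in the scalar case of \cite[Theorem 1.1]{Go}; see also \cite{Ro}. We apply both facts to the law of $R$ under $\P_\nu$, for which $a_n=\sum_{l\le n}\P_u(R=l)\,r_{n-l}$.

\begin{proof}[Proof of Theorem \ref{T2}]
Let $H(t)=\sum_{1\le n\le t}a_n$ be the mean number of regenerations up to time $t$. We have
$$
\P_u(R\le t/2)\sum_{n\le t/2}r_n\le H(t)\le\sum_{n\le t}r_n .
$$
So $H(t)\asymp t/I(t)$, by \eqref{erickson} and Proposition \ref{mean}. Every completed cycle contains a spike, and hence
$$
H(t)\le\E_u[J(t)]\le\E_u[\eta]+H(t)\,\E_\nu[\eta].
$$
Since $H(t)\to\infty$, this proves (i).

Now let $I(\infty)<\infty$. We compare the masses that $\pi$ and the law of $\U(t)$ give to $\{V\le x\}$. By \eqref{last} and Proposition \ref{upper}, applied to $\delta_u$ and to $\nu$,
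$$
\P_u(V(\U(t))\le x)\le Ctx^\gamma,\qquad t\ge1.
$$
By Proposition \ref{lower}, a cycle enters $\{V\le x\}$ with probability at least $cx^\gamma$. For small $x$, by \eqref{wait} and \eqref{rate}, it then spends there on average at least $1/(N\varphi(x))-1$ integer times. So \eqref{pi} gives $\pi(V\le x)\ge cx^\gamma/\varphi(x)$, and
$$
d_u(t)\ge x^\gamma\Big(\frac c{\varphi(x)}-Ct\Big)\qquad\text{for small }x.
$$
If $\varphi(x)=O(x^p)$ at $0$, take $x=\delta t^{-1/p}$ with $\delta$ small. This gives $d_u(t)\ge ct^{1-\gamma/p}$, the lower bound in (iii). Assumption \ref{A1} always allows $p=1$, which gives (ii).

For the upper bound in (iii), put $\beta=\gamma/p>1$. By Proposition \ref{tail}, $R$ has tail $O(n^{-\beta})$ under both $\P_u$ and $\P_\nu$. Use \eqref{gouezel} and split the sum defining $a_n$ at $l=n/2$. This gives $a_n=1/M+O(n^{1-\beta})$. Splitting the middle sum of \eqref{tv} in the same way gives $d_u(n)=O(n^{1-\beta})$. The bound extends to real times because $d_u$ is non-increasing.
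\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S5}

Proposition \ref{dich} does not use Assumption \ref{A2}, so it suffices to construct $\varphi$ with $M=\infty$. Let $\varphi(x)=x$ on $[0,5/4]$, let $\varphi=A_n$ on $[n+3/4,n+5/4]$ for $n\ge1$, and interpolate linearly. The numbers $5/4\le A_1\le A_2\le\cdots$ are chosen recursively. Recall that $B$ and $\nu$ do not depend on $\varphi$. Let $n_0$ be an integer such that all points of $B$ have coordinates at most $n_0-1$, and put $A_n=5/4$ for $n<n_0$.

For $n\ge n_0$, consider the sequence of spikes
$$
1,\ 2,\ 3,\ \underbrace{2,\dots,2}_{n},\ \underbrace{1,\dots,1}_{n+1}.
$$
Without the flow, it takes every point of $B$ through $(0,0,0)$, $(0,0,n)$ and $(0,n,n)$ to $(0,n+1,n)$. No coordinate exceeds $n$ before the last spike. Choose $\delta_n<1/2$, depending only on $n$, $\lambda$ and $B$, with the following property: if all these spikes occur before $\delta_n$, the flow alters each coordinate of this path by at most $1/8$.

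Let $\varepsilon_n$ be the $\P_\nu$-probability that the process begins with these spikes and that they occur before $\delta_n$. It is positive, because all potentials are positive just before each spike. It depends only on the values of $\varphi$ on $[0,n+1/4]$, hence only on $A_1,\dots,A_{n-1}$.

After this event, and during the next two spikes, the potentials move at speed at most $Cn$, where $C$ depends only on $\lambda$. Take $A_n>4$ so large that they move by less than $1/8$ in time $2/A_n$. Neuron $2$ then has rate $A_n$, and the others have rate at most $A_n$. With probability at least $e^{-3}$, the next spike comes from neuron $2$ within time $1/A_n$. This spike places neuron $3$ in $[n+3/4,n+5/4]$. With probability at least $e^{-3}$ again, the following spike comes from neuron $3$ within time $1/A_n$.

Each neuron has now been reset within the last $2/A_n$ units of time and has received no chemical input since. So $V\le Cn/A_n$, at a time smaller than $1\le R$. For large $A_n$, this level is below both $1$ and $\min_BV$. The total rate then equals $V$, and \eqref{wait} gives
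$$
M\ge e^{-6}\varepsilon_n\frac{A_n}{Cn},
$$
whatever the later choices $A_{n+1},A_{n+2},\dots$ may be. Choose $A_n$ so large that the right side exceeds $n$. Then $M=\infty$. \qed

\section{Final discussion}\label{S6}

The closest earlier result is \cite[Theorem 2.4]{DO}. It gives ergodicity for $k=0$ when each neuron also has an incoming synapse, and an earlier version of that paper states exponential convergence. For $k=0$, we add only that incoming synapses are unnecessary. The new content is the case $k\ge1$. Under Assumptions \ref{A1} and \ref{A2}, Theorems \ref{T1} and \ref{T2} show that the absence of sinks is necessary and sufficient for exponential convergence to an active state. We know of no earlier null-recurrent or polynomially ergodic regime for this model without leakage.

The other results on finite systems that we know of concern different dynamics. Robert and Touboul \cite{RT} treat leaky neurons without electrical synapses, for which the existence of a last spike is decided by $\int_0^1\varphi(x)x^{-1}dx$. L\"ocherbach and Monmarch\'e \cite{LM} study how long large leaky systems stay active. Hodara, Krell and L\"ocherbach \cite{HKL} prove Harris recurrence when the flow attracts each neuron to a positive potential.

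Several of our tools are borrowed. The use of $V$ as a Lyapunov function, and the idea of letting all neurons spike quickly in order to forget the initial state, are from \cite{DO,RT}. Creating a density from the spiking times is also from \cite{DO}, and was developed as a rank condition by L\"ocherbach \cite{Lo}. Bounding the speed of convergence from below by the tails of the invariant measure is a standard device; see Hairer \cite{Ha}. The steps specific to this paper are Lemma \ref{sinks}, Propositions \ref{lower}, \ref{upper} and \ref{tail}, and the example of Section \ref{S5}.

Differentiability of $\varphi$ at $0$ was used only through $\varphi(x)=O(x)$. The condition $\lambda>0$, on the other hand, is essential. Suppose that $\lambda=0$, that $G$ has a directed cycle and that $u\in(0,\infty)^N$. Then some neuron of the cycle always has potential at least $\min\{w,\min_iu_i\}$. For such a network, the decay in Theorem \ref{T1}(ii) is therefore caused by the electrical synapses, however weak they are. Our proofs use that the electrical coupling is all-to-all and that the weights are non-negative. We do not treat other electrical graphs or inhibition.

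\end{document}
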